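# The limit of collective stability for winner-take-all circuits with time-varying connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Winner-take-all (WTA) circuits have been proposed as modules from which large stable networks can be assembled, provided that each unit receives only a limited total weight from other modules. We ask how large this weight can be when the connections change over time. We consider hard WTAs of linear-threshold units with common parameters, equal time constants and inhibitory loop gain at most one, joined by reciprocal excitatory connections. By stability we mean boundedness. For the current-based form of the model we find the critical weight exactly. Below it all networks are bounded, whatever their size and however they are rewired. Above it we construct a network whose activity grows exponentially without input. For the rate-based form the same value is an upper bound, tight to within a factor $1-2/\sqrt g$, where $g$ is the steady-state gain of one module. In both forms, for $g\ge 4/3$, any total weight below $3/(5g)$ is safe, and the constant $3/5$ is optimal. In particular, the coupling bound of Rutishauser, Douglas and Slotine does not survive rewiring. Four rate-based WTAs that obey it at every instant can run away by periodically exchanging partners.

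## 1 Introduction

Cortical circuits amplify their inputs by recurrent excitation, and depend on inhibition to keep that excitation in check. Meanwhile the connections between circuits fluctuate and adapt. A useful design rule for such a system should therefore be local, and should remain valid while the wiring changes. How much coupling can a rule of this kind allow?

Rutishauser, Douglas and Slotine (2011), henceforth RDS, proposed a rule for networks of WTAs with self-excitation $\alpha$ and inhibitory loop gain $\beta_1\beta_2$. The reciprocal weights arriving at any unit should sum to less than $2\sqrt{\beta_1\beta_2}-\alpha$. They obtained this bound by contraction analysis. In their discussion they argued that such aggregates also tolerate time-varying synapses and structure, so long as the parameters stay in range. Later work extended the approach to distributed inhibition (Rutishauser, Slotine & Douglas, 2012).

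Other results leave the time-varying question open. The Lyapunov function of Seung, Richardson, Lagarias and Hopfield (1998) covers reciprocal coupling, but needs fixed weights. So do the non-divergence criteria of Wersing, Beyn and Ritter (2001) and of Hahnloser, Seung and Slotine (2003). Nozari and Cortés (2021) bound a network by its excitatory part. Betteti et al. (2025) and Retnaraj et al. (2026) use Lyapunov diagonal stability, which the latter prove sufficient for global exponential stability. These last two approaches exclude hard WTAs, where $\alpha>1$.

Our approach is to find the pulse of activity that a single WTA amplifies most. This pulse gives a storage function in the sense of Willems (1972), built by the classical method of a field of extremals, and hence a bound for all networks. The pulse also has a useful symmetry: the input that produces it is a multiple of its own time reverse. A WTA early in the pulse and a WTA late in the pulse can therefore drive each other through one reciprocal connection. This yields a matching unstable network.

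Several related ideas are well established. Switching between stable systems can destabilize them (Liberzon, 2003). Small-gain conditions become necessary when the feedback ranges over a sufficiently rich class of operators (Shamma, 1994; Khong & van der Schaft, 2018). Nonnegativity of signals can lower the gain of a linear system (Ebihara et al., 2024). Our contribution is the exact gain of the nonlinear module, and a proof that it is attained by couplings that are instantaneous, excitatory and symmetric. The result is exact for the current-based form of the equations. For the rate-based form used by RDS it is asymptotically exact at high gain.

## 2 Results

We first define the networks and state the main theorem. We then analyze a single WTA, and use that analysis to prove stability below the critical coupling and instability above it. A four-module example closes the section.

### 2.1 The winner-take-all network

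WTA number $m$ has any number of excitatory units, with rates $x_i$ for $i\in m$, and one inhibitory unit with rate $y_m$. Let $f(x)=\max(x,0)$, let $T\ge0$ be the threshold, and let $I_i(t)$ be bounded inputs. The matrix $W(t)$ holds the connections between WTAs. The *rate form*, which is the model of RDS, is

$$
\dot x_i+x_i=f\big(I_i+\alpha x_i-\beta_1y_m+(Wx)_i-T\big),\qquad
\dot y_m+y_m=f\Big(\beta_2\sum_{j\in m}x_j-T\Big),
\tag{R}
$$

with $x_i,y_m\ge0$. The *current form* is

$$
\dot v_i+v_i=I_i+\alpha x_i-\beta_1y_m+(Wx)_i,\qquad
\dot q_m+q_m=\beta_2\sum_{j\in m}x_j,
\tag{C}
$$

with $x_i=f(v_i-T)$, $y_m=f(q_m-T)$ and $q_m\ge0$.

For constant $W$ and $I$, the summed inputs of a solution of (R) solve (C) (Miller & Fumarola, 2012). The two forms differ when $W$ varies. In (C) a change of weight affects only activity that arrives afterwards.

Throughout, $\beta_1,\beta_2>0$ and

$$
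b=\beta_1\beta_2\le1,\qquad 1<\alpha<1+b .
\tag{1}
$$

This contains the whole hard-WTA range of RDS. Put

$$
d=1+b-\alpha,\qquad p=2-\alpha,\qquad \kappa=b/\alpha .
$$

Then $0<d\le p<1$ and $\kappa\le1/(2-d)<1$. The steady-state gain of a WTA is $g=1/d$.

Suppose that $T=0$ and that a single excitatory unit is active, with total outside input $u$. With $z=y/\beta_2$, both forms reduce to

$$
\dot x=(\alpha-1)x-bz+u,\quad \dot z=x-z,
\qquad\text{that is,}\qquad \ddot z+p\dot z+dz=u .
\tag{2}
$$

### 2.2 Combining several WTAs

A *$\gamma$-schedule* is a piecewise continuous matrix $W(t)$ that is symmetric and nonnegative, vanishes within each WTA, and has row sums at most $\gamma$. Its spectral norm is then at most $\gamma$.

We call $\gamma$ *safe* if all solutions are bounded, for every finite network, every $\gamma$-schedule and every bounded input. Let $\gamma_R$ and $\gamma_C$ be the suprema of the safe values for (R) and (C).

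For fixed weights and inputs in (R), the corresponding limit is $d$ (Appendix A). The RDS bound is

$$
\gamma<2\sqrt b-\alpha=d-(1-\sqrt b)^2 .
\tag{3}
$$

### 2.3 The critical coupling

Let $N(\lambda)=\lambda^2+p\lambda+d$. For $0<s\le d$,

$$
|N(i\omega)|^2-s^2(1+\omega^2)=\omega^4-S\omega^2+Q,
\qquad S=2d+s^2-p^2,\quad Q=d^2-s^2 .
\tag{4}
$$

Call the WTA *resonant* if $2d+d^2>p^2$. If it is not resonant, define $\sigma=d$.

If it is resonant, $S-2\sqrt Q$ increases with $s$ and vanishes at some $s_0\in(0,d)$. For $s_0<s<d$ the quartic (4) has two positive roots $\omega_1<\omega_2$. Put

$$
\theta(\omega)=\arg N(i\omega)+\arctan\omega,\qquad \arg N(i\omega)\in(0,\pi).
$$

Define $\sigma$ as the value of $s$ for which

$$
\frac{\pi-\theta(\omega_1)}{\omega_1}=\frac{3\pi-\theta(\omega_2)}{\omega_2},
\tag{5}
$$

and let $P$ be the common value of the two sides.

Equation (5) has exactly one solution. The function $\theta$ is increasing. Also $\theta(\omega_2)<\pi$, because $\operatorname{Im}[N(i\omega)(1+i\omega)]=\omega(d+p-\omega^2)$ and $\omega_2^2<S<2d\le d+p$. As $s$ goes from $s_0$ to $d$, the roots start together, $\omega_1$ falls to $0$, and $\omega_2$ rises. The left side of (5) thus starts below the right side and increases to infinity, while the right side decreases.

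**Theorem.** *Assume (1), and let $T\ge0$.*

*(a) In the current form, $\gamma_C=\sigma$.*

*(b) In the rate form, $(1-2\sqrt d)\,\sigma\le\gamma_R\le\sigma$. If $d\le 3/4$, then also $\gamma_R\ge\frac35d$.*

*(c) We have $\frac35d<\sigma\le d$. Moreover $\sigma/d\to\frac35$ as $\epsilon\to0$ along the family*

$$
b=1-\epsilon^2,\qquad\alpha=2-2\epsilon^2 .
\tag{6}
$$

Along (6) we have $d=\epsilon^2$ and $(2\sqrt b-\alpha)/d\to1$. So, in both forms and for gains $g\ge4/3$, the RDS bound (3) becomes valid under rewiring once it is multiplied by $3/5$. No larger constant factor will do.

*Proof of (c).* Only the resonant case needs an argument. By (5) and $\theta(\omega_2)<\pi$, the ratio $\rho=\omega_2/\omega_1$ exceeds $2$. Hence

$$
\frac52<\rho+\frac1\rho=\frac S{\sqrt Q}<\frac{2d}{\sqrt{d^2-\sigma^2}},
$$

which gives $\sigma>\frac35d$.

Along (6), put $k=\sigma/d\in(\frac35,1)$. Then $\omega_{1,2}^2/d=1\mp k+O(\epsilon^2)$ and $p\,\omega_{1,2}=O(\epsilon^3)$. It follows that $\theta(\omega_1)\to0$ and $\theta(\omega_2)\to\pi$, so $\rho\to2$ by (5). Thus $(1-k)/(1+k)\to\frac14$, that is, $k\to\frac35$. ∎

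The lower bounds in (a) and (b) are proved in section 2.6 and Appendix B. The upper bounds are proved in section 2.7.

### 2.4 The critical pulse of a single WTA

Let the WTA be resonant and $s_0<s<d$. Define

$$
Z(t)=\frac{\sin\omega_1t}{\omega_1}-\frac{\sin\omega_2t}{\omega_2},\qquad
X=\dot Z+Z,\qquad U=\ddot Z+p\dot Z+dZ .
$$

Then $(X,Z)$ is the response of (2), from rest, to the input $U$. Near $0$ we have $Z\sim(\omega_2^2-\omega_1^2)t^3/6$. In particular $X/Z\to\infty$ as $t\downarrow0$.

With $\mu=(\omega_2+\omega_1)/2$ and $\nu=(\omega_2-\omega_1)/2$, the product formulas give

$$
\dot Z=2\sin\mu t\,\sin\nu t,\qquad
\ddot Z+\omega_1\omega_2Z=4\nu\sin\mu t\,\cos\nu t,
\tag{7}
$$

$$
\dot Z^2-Z\ddot Z=\frac{4\mu^2\nu^2}{\omega_1\omega_2}F_+F_-,\qquad
F_\pm=\frac{\sin\nu t}{\nu}\pm\frac{\sin\mu t}{\mu}.
\tag{8}
$$

**Lemma 1.** *Let the WTA be resonant and take $s=\sigma$.*

*(i) $U(t)=\sigma X(P-t)$, and $X(P)=U(P)=0$.*

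*(ii) $Z>0$ and $\dot Z^2>Z\ddot Z$ on $(0,P]$. Both $X$ and $U$ are positive on $(0,P)$.*

*(iii) There is $t_1\in(0,P)$ such that $\dot X+X\ge0$ on $[0,t_1]$ and $\dot X+X\le0$ on $[t_1,P]$.*

*Proof.* (i) Write $\phi_j=\arg N(i\omega_j)$ and $\psi_j=\arctan\omega_j$. By (4), the components of $X$ and $U/\sigma$ at frequency $\omega_j$ are the same multiple of $\sin(\omega_jt+\psi_j)$ and $\sin(\omega_jt+\phi_j)$, respectively. By (5), $\omega_jP+\psi_j+\phi_j$ is an odd multiple of $\pi$. This proves the identity. The end values follow from $X(0)=U(0)=0$.

(ii) By (i), also $\dot U(P)=-\sigma\dot X(0)=0$. If $Z(P)$ were zero, then $Z$ and its first three derivatives would vanish at $P$. This is impossible, since $Z$ is a nonzero solution of a fourth-order linear equation. From $X(P)=U(P)=0$ we now get $\dot Z^2-Z\ddot Z=bZ^2>0$ at $P$.

Equation (5) gives $\omega_1P<\pi$, $\omega_2P<3\pi$, $\mu P<2\pi$ and $\nu P<\pi$. So $F_+(P)$ and $F_-(P)$ have positive product and positive sum, and both are positive. Next,

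$$
\dot F_+=2\cos\frac{\omega_1t}2\cos\frac{\omega_2t}2,\qquad
\dot F_-=2\sin\frac{\omega_1t}2\sin\frac{\omega_2t}2 .
$$

On $(0,P]$ each of these starts positive and changes sign at most once. As $F_\pm(0)=0$, both $F_\pm$ are positive on $(0,P]$. By (8), so is $\dot Z^2-Z\ddot Z$.

By (7), $\dot Z$ also starts positive and changes sign at most once. If $Z(P)<0$, then $\dot Z(P)=-Z(P)>0$ and $Z$ would have increased throughout, a contradiction. Hence $Z>0$ on $(0,P]$. The ratio $X/Z=1+\dot Z/Z$ decreases strictly to $0$, so $X>0$ on $(0,P)$. By (i) the same holds for $U$.

(iii) The function $G=\dot X+X$ vanishes at $0$, is positive just after $0$, and equals $-bZ(P)<0$ at $P$. Furthermore, $\ddot G+\omega_1^2G$ is a positive multiple of $\sin(\omega_2t+2\psi_2)$. On $[0,P]$ this phase stays in $(0,3\pi)$. Indeed its final value is $3\pi-\phi_2+\psi_2$, and $\phi_2>\psi_2$ because $\operatorname{Im}[N(i\omega)(1-i\omega)]=\omega(p-d+\omega^2)>0$. So $\ddot G+\omega_1^2G$ cannot take the signs $-,+,-$ in succession.

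Between consecutive zeros $t'<t''$ of $G$ in $[0,P]$,

$$
\int_{t'}^{t''}(\ddot G+\omega_1^2G)\sin\omega_1t\,dt=\big[\dot G\sin\omega_1t\big]_{t'}^{t''}.
$$

Since $\omega_1P<\pi$, the function $\ddot G+\omega_1^2G$ must have the sign opposite to $G$ somewhere in this interval. Hence $G$ cannot take the signs $+,-,+$ in succession, which proves (iii). ∎

### 2.5 Storage functions for a single WTA

A *storage function of level $s$ and knee $r_0\in[0,1)$* is a $C^1$ function $V\ge0$ on $\{x\ge0,\ z>0\}$ with three properties. It is homogeneous of degree two. It has $V_x\ge0$, with $V_x=0$ for $x\le r_0z$. Finally,

$$
V_x\big((\alpha-1)x-bz\big)+V_z(x-z)+\tfrac14V_x^2+s^2x^2\le0 .
\tag{9}
$$

Inequality (9) is equivalent to $\dot V\le u^2-s^2x^2$ along (2) for all $u$. Because $V_x\ge0$, this survives additional inhibition caused by competing units. Because $V$ is flat below the knee, it survives rectification there.

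**Lemma 2.** *Under (1) there are storage functions (i) of level $\sigma$; (ii) of level $\frac35d$, with knee at least $\frac45$; and (iii) of some positive level, with knee at least $\kappa$.*

*Proof.* It suffices to construct a homogeneous $C^1$ solution of (9) on the sector $x\ge r_0z$, with $V_x\ge0$ in the sector and $V_x=0$ on its edge $x=r_0z$. On the edge, Euler's identity turns (9) into

$$
2V(r_0,1)(r_0-1)+s^2r_0^2\le0 .
$$

So $V(r_0,1)\ge0$, and $V\ge0$ on the sector. The extension $V=V(r_0,1)z^2$ to $x<r_0z$ is $C^1$. It satisfies (9) because $2V(r_0,1)(r-1)+s^2r^2$ increases with $r\ge0$. We use two constructions.

*Quadratic construction.* Suppose that $S\le2\sqrt Q$, and put

$$
V=p(x-z)^2+2(d-\sqrt Q)\,z(x-z)+(pd-s^2)z^2 .
$$

Along (2), expansion gives

$$
u^2-s^2x^2-\dot V=(\ddot z+\sqrt Q\,z)^2+(2\sqrt Q-S)\dot z^2\ge0 .
$$

Also $V_x=2p(x-r_0z)$, with $r_0=1-(d-\sqrt Q)/p\in[0,1)$.

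Letting $s\to0$ gives $r_0\to1$, which proves (iii). Taking $s=d$ proves (i) for non-resonant WTAs. Taking $s=\frac35d$ gives $r_0=1-d/(5p)\ge\frac45$, which proves (ii) when $S\le2\sqrt Q$.

*Construction from a pulse.* Let $s_0<s<d$. Suppose that for some $t_0>0$,

$$
Z>0,\ \ \dot Z^2>Z\ddot Z,\ \ U\ge0\ \text{ on }(0,t_0],\qquad
U(t_0)=0,\qquad r_0=\frac{X(t_0)}{Z(t_0)}\in[0,1).
\tag{10}
$$

Let $Y$ be the solution of $Y-\dot Y=U$ that contains only the frequencies $\omega_1,\omega_2$. Checking each frequency with (4) gives

$$
\dot U=-(\alpha-1)U+bY-s^2X .
$$

Define

$$
H=2U\big((\alpha-1)X-bZ\big)-2bY(X-Z)+U^2+s^2X^2,\qquad E=XU-bZY .
$$

Differentiation gives $\dot H=0$, so $H\equiv H(0)=0$. It also gives $\dot E=U^2-s^2X^2$. Since $H=0$, this equals $2U\dot X-2bY\dot Z$.

By (10), $X/Z$ decreases from $\infty$ to $r_0$ with nonzero derivative. So $(\lambda,t)\mapsto\lambda(X(t),Z(t))$, for $\lambda>0$ and $0<t\le t_0$, is a smooth coordinate system on the sector. Put $V=\lambda^2E(t)$. Comparing derivatives in $\lambda$ and in $t$ shows that

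$$
(V_x,V_z)=2\lambda\,(U,-bY).
$$

The left side of (9) is therefore $\lambda^2H=0$. Moreover $V_x\ge0$, with equality on the edge.

For $s=\sigma$, Lemma 1 gives (10) with $t_0=P$ and $r_0=0$. This completes (i).

It remains to prove (ii) when $S>2\sqrt Q$. Here $\omega_1\omega_2=\frac45d$ and $\omega_1^2+\omega_2^2<2d$. Hence $\omega_2<2\omega_1$, that is, $\mu>3\nu$. Let $t_*=3\pi/(2\mu)$, so that $\nu t_*<\pi/2$.

On $(0,t_*]$ we have $\sin(\nu t)/\nu>|\sin\mu t|/\mu$. For $\mu t\le\pi/2$ this is the monotonicity of $\sin\xi/\xi$, and afterwards the left side stays above $1/\mu$. So (8) is positive there. By (7),

$$
U=4\nu\sin\mu t\cos\nu t+p\dot Z+\tfrac15dZ .
\tag{11}
$$

Both $Z$ and $U$ are positive on $(0,\pi/\mu]$. On $(\pi/\mu,t_*]$ the first two terms of (11) are negative, and

$$
Z(t_*)=-\frac{2\nu\cos\nu t_*}{\omega_1\omega_2}<0 .
$$

Thus $U<0$ at the first positive zero of $Z$, and $U$ has an earlier first zero $t_0>\pi/\mu$. At $t_0$ we have $\dot Z<0$ and, by (11), $p\dot Z+\frac15dZ>0$. So (10) holds with $1>r_0>1-d/(5p)\ge\frac45$. ∎

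### 2.6 Stability of networks of arbitrary size

**Lemma 3.** *Let $V$ be a storage function of level $s>\gamma$. For (R), assume that its knee is at least $\kappa$. Then, under any $\gamma$-schedule on $n$ excitatory units,*

$$
|x(t)|^2\le C\big(e^{-ct}|x(0)|^2+n\big).
\tag{12}
$$

*Here $|\cdot|$ is the Euclidean norm. The constants $C,c>0$ depend only on the WTA parameters, $V$, $\gamma$, $T$ and $I_{\max}=\sup_{i,t}|I_i(t)|$.*

*Proof.* Fix a starting time $t'$. For each excitatory unit define an auxiliary variable $z_i>0$ by $\dot z_i=x_i-z_i$ and $z_i(t')=x_i(t')+1$. The other units of its WTA have nonnegative rates, so in both forms

$$
y_m(t)\ge\beta_2\big(z_i(t)-z_i(t')e^{-(t-t')}\big)-T .
$$

Put

$$
u_i=(Wx)_i+I_{\max}+\beta_1T+bz_i(t')e^{-(t-t')}\ge0 .
$$

Then

$$
\dot x_i\le(\alpha-1)x_i-bz_i+u_i
\tag{13}
$$

holds in (C) whenever $x_i>0$, and in (R) whenever $x_i>\kappa z_i$. At all other times $V_x(x_i,z_i)=0$. By (9), almost everywhere,

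$$
\frac{d}{dt}V(x_i,z_i)\le u_i^2-s^2x_i^2 .
\tag{14}
$$

Sum over $i$ and integrate. Since $V\ge0$, $|Wx|\le\gamma|x|$ and $\gamma<s$, we obtain

$$
\int_{t'}^{t'+2L}|x|^2\,dt\le C_1\big(|x(t')|^2+n(1+L)\big)\qquad\text{for all }L>0 .
$$

Take $L=2C_1$. Some $t''\in[t'+L,t'+2L]$ then has $|x(t'')|^2\le\frac12|x(t')|^2+C_2n$, and we can repeat the argument from $t''$. Between these times, dropping the inhibition gives $\frac d{dt}|x|^2\le C_3(|x|^2+n)$. This proves (12). ∎

The remaining state variables are leaky integrals of quantities controlled by (12), so they are bounded too. Lemma 2(i) now gives $\gamma_C\ge\sigma$. If $d\le\frac34$ then $\kappa\le\frac45$, and Lemma 2(ii) gives $\gamma_R\ge\frac35d$. The other lower bound in (b) is a variation of this argument, given in Appendix B.

Lemma 2(iii) yields a recovery estimate that we need below. In either form, the full state $\xi$ of an isolated WTA without input satisfies

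$$
|\xi(t)|\le C\big(e^{-ct}|\xi(0)|+1\big).
\tag{15}
$$

### 2.7 Instability above the critical coupling

Let $\gamma>\sigma$. We construct, for either form, a $\gamma$-schedule with an exponentially growing solution and $I=0$. This completes (a) and (b).

Only one excitatory unit of each WTA is used. The others start at zero and remain silent. If the WTA is not resonant then $\gamma>d$, and a fixed pair of WTAs suffices (Appendix A). So assume that it is resonant.

**Following one pulse.** For (R), let $t_1$ be as in Lemma 1(iii). For (C), put $t_1=P$. By Lemma 1, a WTA at rest with $T=0$ and input $U$ has rate $X$ on $[0,t_1]$.

The equations are Lipschitz, and are homogeneous in the state, the input and $T$ together. Gronwall's inequality therefore gives a constant $K\ge1$ such that, for any amplitude $A>0$, initial state $\xi_0$ and input $u$,

$$
\Big|\frac{x(\tau)}A-X(\tau)\Big|\le K\Big(\frac{|\xi_0|+T}A+\int_0^\tau\Big|\frac uA-U\Big|\Big),\qquad0\le\tau\le t_1 .
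\tag{16}
$$

**Timing.** Take an even integer $M$, an integer $M'>M$, and $h=P/M$. For each integer $k>-M$, pulse $k$ runs during $[kh,kh+P)$. Its age is $\tau_k=t-kh$, and its target amplitude is $A_k=Ae^{k/M^2}$.

The network consists of $M'$ pairs of twin WTAs. Pulse $k$ is carried by pair number $k\bmod M'$. Twins always have identical states, and we write $x_k$ for their rate. A WTA that carries no pulse is disconnected.

During $[lh,(l+1)h)$ the running pulses are those with $l-M<k\le l$. The *partner* of $k$ is $j=2l-M+1-k$. This pairs off the running pulses, and $j\ne k$ because $M$ is even. Partners satisfy

$$
|\tau_k+\tau_j-P|\le h,\qquad e^{-1/M}\le A_j/A_k\le e^{1/M}.
\tag{17}
$$

Call pulse $k$ *steered* while $\tau_k<t_1$, and let $R_k=A_kU(\tau_k)\ge0$ be the input it requests. Call two partners *inner* if both ages lie in $[\delta,P-\delta]$, where $\delta=\min(P/4,\,1/(32K))$.

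We will maintain, for a small tolerance $\eta>0$,

$$
|x_k/A_k-X(\tau_k)|\le\eta\qquad\text{for all steered pulses.}
\tag{18}
$$

The constants are chosen in the order $\eta,M,M',A$.

Unsteered running pulses occur only in (R). There $\dot x_j\ge-x_j$, while $e^\tau X(\tau)$ does not increase on $[t_1,P]$. So if (18) has held so far, these pulses satisfy $x_j\ge A_j(X(\tau_j)-\eta)$. For small $\eta$ they also satisfy $x_j\ge A_j(X(t_1)-\eta)e^{-P}>0$.

Now use $U(\tau)=\sigma X(P-\tau)$, $\sigma<1$ and (17). For large $M$, every steered $k$ with partner $j$ has

$$
\sigma x_j\ge R_k-2\eta A_k,\qquad\text{and}\qquad
\sigma x_j\le R_k+2\eta A_k\ \text{ if $j$ is steered.}
\tag{19}
$$

**Weights.** Join the two carriers of $k$ one-to-one to the two carriers of $j$, with reciprocal weight $w$. Join the twins of $k$ to each other with weight $w_k$. The input to pulse $k$ is then $wx_j+w_kx_k$. All weights are zero except in the following cases.

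1. Both pulses are steered and inner. Put $w=\min(R_k/x_j,\,R_j/x_k)$, $w_k=(R_k-wx_j)/x_k$ and $w_j=(R_j-wx_k)/x_j$.
2. Both are steered, but they are not inner. Put $w=\sigma$.
3. Only $k$ is steered. Put $w=\min(\gamma,\,R_k/x_j)$.

All these weights are nonnegative. For inner partners and small $\eta$, Lemma 1(ii) bounds $x_k/A_k$ and $x_j/A_k$ below by a positive constant independent of $\eta$ and $M$. In case 1, (19) therefore gives $w=\sigma+O(\eta)$ and $w_k,w_j=O(\eta)$. For small $\eta$ all row sums are at most $\gamma$. For inner partners in case 3, (19) likewise gives $\gamma x_j\ge R_k$.

Consequently a steered pulse receives exactly $R_k$ when it and its partner are inner. At other times its input is within $2\eta A_k$ of $R_k$, by (19). If $h\le\delta$, those times have ages within $2\delta$ of $0$ or $P$. The integral term in (16) thus contributes at most $8K\delta\eta\le\eta/4$.

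**Closing the estimate.** At $t=0$, put each running pulse in the state it would have reached from rest with $T=0$, given input $A_kU$ up to age $t_1$ and none afterwards. Estimate (16) holds for the steered ones, with the error accumulated from $t=0$. Put all other WTAs at zero.

While (18) holds, every running pulse receives input $O(A_k)$. A pulse that began with $|\xi_0|+T\le A_k$ therefore ends in a state of size $O(A_k)$. Its carriers then rest for a time $(M'-M)h$. By (15), taking $M'$ large and then $A$ large ensures, inductively, that each new pulse begins with

$$
K(|\xi_0|+T)/A_k\le\eta/4 .
$$

So (16) improves the tolerance in (18) from $\eta$ to $\eta/2$.

The weight rules change at predetermined times, and are locally Lipschitz in the state near the trajectory. The solution therefore continues, and (18) holds for all time. Reading off the weights along this solution gives a $\gamma$-schedule. Since $A_k$ grows exponentially, so does the activity. ∎

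#### 2.7.1 Example: four WTAs

The construction above uses many modules and finely adjusted weights. Further from the critical coupling, a periodic exchange of partners is enough.

**Proposition.** *In the rate form take the parameters (6), $\beta_1=2$, $\gamma=\frac45\epsilon^2$, $I=0$ and any $T\ge0$. Measure time by $\tau=\epsilon t/\sqrt5$, and let $\vartheta=\arctan(5/\sqrt3)$. Connect four WTAs $1,1',2,2'$ with reciprocal weight $\gamma$, repeating this schedule:*

| Duration in $\tau$ | Connections |
|---|---|
| $\pi/6$ | $1$–$2$ and $1'$–$2'$ |
| $\vartheta$ | $2$–$2'$ |
| $\pi/6$ | $1$–$2$ and $1'$–$2'$ |
| $\vartheta$ | $1$–$1'$ |

*For all sufficiently small $\epsilon$, some solution grows exponentially.*

For small $\epsilon$ these parameters satisfy (3) and the single-WTA conditions of RDS. Each of the wirings is bounded if held fixed, since $\gamma<d$.

*Proof.* Keep primed and unprimed WTAs in identical states, and first let $T=0$. Put $z=y/\beta_2$ and $z_\tau=\sqrt5(x-z)/\epsilon$. Consider states with

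$$
z_1>0,\qquad |z_{1,\tau}|\le z_1/10,\qquad 0\le x_2,z_2\le\epsilon^4z_1 .
\tag{20}
$$

Normalize $z_1=1$ and write $\zeta$ for the initial value of $z_{1,\tau}$. By (2), an active unit whose partner has variable $\tilde z$ obeys

$$
z_{\tau\tau}+2\sqrt5\,\epsilon z_\tau+5z=4\big(\tilde z+\epsilon\tilde z_\tau/\sqrt5\big).
$$

As $\epsilon\to0$, solutions of this linear system converge in $C^2$, uniformly over (20), to those of $z_{\tau\tau}+5z=4\tilde z$.

In the first phase the limit is

$$
z_{1,2}=\tfrac12(\cos\tau+\zeta\sin\tau)\pm\tfrac12\big(\cos3\tau+\tfrac\zeta3\sin3\tau\big).
$$

It has $z_1>\frac13$, $z_{2,\tau}\ge0.9\sin\tau$ and $z_{2,\tau\tau}(0)=4$. For small $\epsilon$ the linear solution thus has $z_2,z_{2,\tau}\ge-O(\epsilon^3)$, while $\gamma x_1\ge\epsilon^2/5$. The arguments of $f$ stay positive, so the linear equations do apply. The limiting values of $(z,z_\tau)$ at the end of the phase are

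$$
\Big(\tfrac{\sqrt3}4+\tfrac{5\zeta}{12},\ -\tfrac74+\tfrac{\sqrt3\,\zeta}4\Big)\ \text{ for WTA 1},\qquad
\Big(\tfrac{\sqrt3}4+\tfrac{\zeta}{12},\ \tfrac54+\tfrac{\sqrt3\,\zeta}4\Big)\ \text{ for WTA 2}.
$$

In the second phase WTA 2 obeys $z_{\tau\tau}+z=0$ in the limit. It stays active, and ends at

$$
z_2=\frac{\sqrt7}2+\frac{2\zeta}{\sqrt{21}}>1.27,\qquad z_{2,\tau}=\frac{\zeta}{6\sqrt7}.
$$

Meanwhile WTA 1 is isolated. Its linear equation would make $z_1$ negative within $0.3$ units of $\tau$, so $\alpha x_1-bz_1$ reaches zero before then. From that time $\dot x_1=-x_1$, and $\alpha x_1-bz_1$ stays nonpositive. Since $\vartheta>1.2$, a time of order $1/\epsilon$ in $t$ remains. So $x_1$ and $z_1$ end exponentially small in $1/\epsilon$.

After half a period, (20) therefore holds with the two WTAs exchanged and with strict upper bounds. The amplitude has grown by a factor greater than $5/4$, and we iterate.

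For $T>0$, normalization replaces $T$ by $T/z_1$. By compactness and continuous dependence, the same conclusion holds once the initial amplitude is large enough. ∎

## 3 Discussion

For WTAs satisfying (1), the number $\sigma$ limits every rule that bounds only the total reciprocal weight per unit and is meant to hold under rewiring. No choice of contraction metric or Lyapunov function can go beyond it. In the current form every smaller weight is safe.

The RDS bound can lie on either side of this limit. For the modules of their single-WTA simulation ($\alpha=1.3$, $b=0.5$), it gives $0.114$, whereas $\sigma=0.2$. For the modules of their large-network simulation ($\alpha=1.3$, $b=0.8$), it gives $0.489$, whereas solving (5) numerically gives $\sigma\approx0.45$. Those simulations used fixed weights, so our results do not conflict with them.

Rectification is what keeps the loss to a constant factor. The small-gain bound for the linear system (2) is $s_0$, and $s_0/d=O(\epsilon)$ along (6). A linear resonator can accumulate energy over many cycles. A WTA whose swing reaches zero activity is reset, and the best it can do is amplify a single pulse. In the limit of (6) that pulse is proportional to $2\sin\omega_1t-\sin2\omega_1t$. The ratio $1:2$ of its frequencies is the source of the constant $3/5$.

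Our guarantee concerns boundedness, and does not say that a winner is selected. The schedules of section 2.7 are worst cases, and we have not shown that a biological plasticity rule would produce them. The exact value of $\gamma_R$ at moderate gain also remains open, within the bounds of part (b).

## 4 Appendix

### 4.1 Appendix A: Fixed reciprocal connections

The following is the construction of Seung et al. (1998), specialized to (R). Let $W$ and $I$ be constant, with $W$ a $\gamma$-schedule and $\gamma<d$. Let $a_i$ be the argument of $f$ in the equation for $x_i$, and put

$$
\begin{aligned}
\mathcal L={}&\sum_i\Big[\tfrac12f(a_i)^2-a_ix_i+\tfrac12x_i^2\Big]
+\tfrac12(1-\alpha)|x|^2-\tfrac12x^{\mathsf T}Wx\\
&-\sum_i(I_i-T)x_i
+\frac{\beta_1}{2\beta_2}\sum_mf\Big(\beta_2\sum_{j\in m}x_j-T\Big)^2 .
\end{aligned}
$$

The brackets are nonnegative, so $\mathcal L\ge\frac12(d-\gamma)|x|^2-C|x|$. In $\dot{\mathcal L}$ the terms containing $\dot y_m$ cancel. Using $(a_i-x_i)\dot x_i\ge\dot x_i^2$, we get

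$$
\dot{\mathcal L}=\alpha|\dot x|^2+\dot x^{\mathsf T}W\dot x-2\sum_i(a_i-x_i)\dot x_i\le(\gamma-p)|\dot x|^2\le0 .
$$

All solutions are therefore bounded.

For $\gamma>d$, join two WTAs in identical states with weight $\gamma$. In either form, while the connected units and the inhibitory units are above threshold, the dynamics are affine. The characteristic polynomial is $\lambda^2+(p-\gamma)\lambda+d-\gamma$, which has a root $\lambda>0$. For large $A$ the solution $(x,y)=\text{const}+Ae^{\lambda t}(1+\lambda,\beta_2)$ stays above threshold and is unbounded.

### 4.2 Appendix B: The rate form at high gain

We prove $\gamma_R\ge(1-2\sqrt d)\sigma$. We may assume $d<\frac14$. Then $\kappa\le\frac47$, so $\kappa^2\le1-\kappa$. Use the variables of Lemma 3 and omit the index $i$. Let $\chi$ be the indicator of $x\le\kappa z$.

Take $V$ of level $\sigma$ and put $\tilde V=V(\max(x,\kappa z),z)$. Where $\chi=1$, it equals $V(\kappa,1)z^2$ and $z$ is decreasing. So, almost everywhere,

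$$
\frac d{dt}\tilde V\le u^2-\sigma^2(1-\chi)x^2 .
$$

To recover the missing term, let $\ell=\sqrt\sigma$ and $w=f(\dot z-\ell z)$. When $w>0$ we have $x>z$, so (13) applies and gives $\ddot z\le u$. Hence $\dot w\le u-\ell w$ there, and almost everywhere

$$
\frac d{dt}w^2\le\frac{u^2}{\ell}-\ell w^2 .
$$

If $\dot z>0$, then $z<x$ and $z\dot z\le\ell z^2+zw\le\frac32\ell x^2+w^2/(2\ell)$. If $\chi=1$, then $z\dot z\le-(1-\kappa)z^2\le-x^2$. In the remaining case $z\dot z\le0$. Therefore $J=\frac12z^2+w^2/(2\ell^2)$ satisfies

$$
\dot J\le-\chi x^2+\tfrac32\ell x^2+\frac{u^2}{2\ell^3}.
$$

Combining the two estimates gives

$$
\frac d{dt}\big(\tilde V+\sigma^2J\big)\le\big(1+\tfrac12\ell\big)u^2-\sigma^2\big(1-\tfrac32\ell\big)x^2 .
$$

Since $(1-\frac32\ell)/(1+\frac12\ell)\ge1-2\ell\ge1-2\sqrt d$, this inequality can replace (14) in the proof of Lemma 3 whenever $\gamma^2<(1-2\sqrt d)\sigma^2$. That range includes every $\gamma<(1-2\sqrt d)\sigma$. ∎
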